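# SHARP BOUNDS ON THE GAP BETWEEN THE ABADIE AND GUIGNARD CONSTRAINT QUALIFICATIONS FOR MATHEMATICAL PROGRAMS WITH VANISHING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Guignard constraint qualification, the KKT residual is zero exactly when the steepest feasible descent rate is zero. We determine how large the ratio of these two Euclidean quantities can be at a point with $s$ biactive vanishing constraints. If the sufficient conditions of Hoheisel and Kanzow hold with a margin $\delta\le 1/4$ for the normalized gradients, the worst ratio has order $s/\delta$ under their refined condition and order $s^{1/2}/\delta$ under MPVC-LICQ. If the gradients of the KKT system have bounded condition number, a margin for each biactive constraint separately is enough, and the worst ratio has order $s^{1/4}/\delta$. It drops to order $1/\delta$ if the normalized Jacobian of the vanishing constraints also has bounded norm. Unless P = NP, no polynomial-time algorithm approximates the descent rate with a smaller exponent of $s$ in any of the first three cases, or improves on the last bound by more than a constant factor.

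**Key Words:** Vanishing constraints, Guignard constraint qualification, stationarity measures, matrix paving, hardness of approximation

## 1 Introduction

A *Mathematical Program with Vanishing Constraints* (MPVC) is a problem

$$\begin{array}{ll} \min & f(x) \\ \text{s.t.} & g_i(x) \le 0 \quad (i = 1, \ldots, m), \\ & h_j(x) = 0 \quad (j = 1, \ldots, p), \\ & H_i(x) \ge 0,\quad G_i(x) H_i(x) \le 0 \quad (i = 1, \ldots, l) \end{array} \tag{1}$$

with continuously differentiable data on $\mathbb R^n$. The model goes back to Achtziger and Kanzow [1] and has its origin in topology optimization.

Hoheisel and Kanzow [8] showed that the Abadie constraint qualification (ACQ) tends to fail in the presence of biactive indices, that is, indices with $G_i=H_i=0$. They also proved that the Guignard constraint qualification (GCQ) follows from MPVC-LICQ and, more generally, from MPVC-ACQ together with a partial independence condition (A2). Later work includes the conditions for strong stationarity of Benko and Gfrerer [3], the extension to disjunctive programs in [13], and the extension to blocks of vanishing constraints in [15].

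The theorems of [8] are qualitative. They guarantee that a nonzero KKT residual $R$ comes with a nonzero steepest descent rate $D$ over the tangent cone, but they do not say how large $D$ is. This rate is what methods based on linearized disjunctive constraints have to work with; see [10, 9] for related quantities in the case of complementarity constraints. Moreover, [8] ends with the warning that GCQ alone will not make an algorithm stable, and with the expectation that its sufficient conditions will help. We therefore ask how far the results of [8] can be strengthened to an estimate

$$D\le R\le\gamma D .$$

The case $\gamma=1$ is ACQ, and any finite $\gamma$ gives GCQ. The closest estimate known to us is that of Schneider and Uschmajew [17] for varieties of low-rank matrices. We know of none for MPVCs.

The table gives our answer. Here $s$ is the number of biactive indices and $\delta\le1/4$ is the margin in the hypothesis. Further, $\kappa$ bounds the condition number of the normalized gradients in the KKT system, and $\Lambda$ is the norm of the normalized Jacobian of the biactive $G_i$. The hypotheses are stated in Section 2.

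| Hypothesis | Order of the worst $\gamma$ | Factor within which $D$ cannot be approximated in polynomial time unless P = NP |
|---|---|---|
| (Q1): MPVC-ACQ and (A2) | $s/\delta$ | $s^{1-\varepsilon}$ |
| (Q2): MPVC-LICQ | $s^{1/2}/\delta$ | $s^{1/2-\varepsilon}$ |
| (Q3): one index at a time, $\kappa$ bounded | $s^{1/4}/\delta$ | $s^{1/4-\varepsilon}$ |
| (Q3), $\kappa$ and $\Lambda$ bounded | $1/\delta$ | $c_0/\delta$ (with $\kappa=1$, $\Lambda\le13$) |

Thus, although MPVC-LICQ makes it easy to decide whether $D=0$, no efficient method estimates the size of $D$ substantially better than the KKT residual in the worst case. The last two rows are our main results. Their upper bounds require neither MPVC-ACQ nor any independence among the biactive gradients $\nabla G_i$, whereas the matching examples are linear and satisfy MPVC-LICQ.

Section 2 introduces the constant $\gamma$ and the three hypotheses. Section 3 contains the examples and the hardness results. Upper bounds under the hypotheses of [8] follow in Section 4, and the bounds under (Q3) are proved in Section 5. Section 6 lists some limitations.

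Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm, $e_i$ is a coordinate vector, and $\mathbf 1$ is the vector of ones. We write $c_S$ for a subvector and $M_{SS}$ for a principal submatrix.

## 2 Preliminaries

Fix a feasible point $x^*$ of (1). As in [8], $I_g$ is the set of active $g_i$, and $I_0$ is the set of indices with $H_i(x^*)=0$. In $I_{+0}$, $I_{0+}$ and $I_{00}$, the subscripts give the signs of $H_i(x^*)$ and $G_i(x^*)$, in this order. We put $s:=|I_{00}|$ and assume $s\ge1$.

The KKT conditions at $x^*$ involve the constraint gradients

$$-\nabla g_i(x^*)\ (i\in I_g),\quad \nabla h_j(x^*)\ (j=1,\dots,p),\quad \nabla H_i(x^*)\ (i\in I_0),\quad -\nabla G_i(x^*)\ (i\in I_{+0}).$$

We scale the nonzero ones to length one and call the resulting vectors $a_j$ $(j\in J)$. The labels are chosen so that $I_{00}\subseteq J$ and $a_i$ comes from $H_i$ for $i\in I_{00}$. Let $J_=$ consist of the labels of the $h_j$ and of the $H_i$ with $i\in I_{0+}$. For $i\in I_{00}$, let $b_i$ be $\nabla G_i(x^*)$, scaled in the same way. The matrices with rows $a_j^T$ and $b_i^T$ are $A$ and $B$, and $\Lambda:=\|B\|$.

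Let $\mathcal T$ be the tangent cone of the feasible set at $x^*$. The linearized and the MPVC-linearized cone are

$$\begin{aligned}\mathcal L&=\{d \mid a_j^Td=0\ (j\in J_=),\ \ a_j^Td\ge0\ (j\in J\setminus J_=)\},\\ \mathcal L_{MPVC}&=\{d\in\mathcal L\mid (a_i^Td)(b_i^Td)\le0\ (i\in I_{00})\},\end{aligned}$$

and $\mathcal T\subseteq\mathcal L_{MPVC}\subseteq\mathcal L$; see [8, Section 2]. ACQ means $\mathcal T=\mathcal L$, MPVC-ACQ means $\mathcal T=\mathcal L_{MPVC}$, and GCQ means $\mathcal T^*=\mathcal L^*$, where $\mathcal C^*:=\{v\mid v^Td\ge0\ \forall d\in\mathcal C\}$.

**Definition 2.1** *For $v\in\mathbb R^n$, let*

$$D(v):=\max\{-v^Td\mid d\in\mathcal T,\ \|d\|\le1\},\qquad R(v):=\max\{-v^Td\mid d\in\mathcal L,\ \|d\|\le1\}.$$

*The* Guignard constant *$\gamma\in[1,\infty]$ at $x^*$ is the infimum of all $C\ge1$ such that $R(v)\le C\,D(v)$ for every $v$.*

Clearly $D\le R$, and

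$$-v^Td\le D(v)\|d\|\qquad\forall d\in\mathcal T. \tag{2}$$

Moreau's decomposition gives $R(v)=\operatorname{dist}(v,\mathcal L^*)$. Hence $R(\nabla f(x^*))$ is the smallest norm of the gradient of the Lagrangian over all multipliers that obey the sign and complementarity conditions of the KKT system. For rational gradients, its square is the value of a rational convex quadratic program, which can be computed in polynomial time [11].

**Lemma 2.2** *ACQ holds if and only if $\gamma=1$. If $\gamma<\infty$, then GCQ holds.*

**Proof.** ACQ gives $R=D$. If $d\in\mathcal L\setminus\mathcal T$ is a unit vector, then $R(-d)=1>D(-d)$, because $\mathcal T$ is closed. Finally, $D$ vanishes exactly on $\mathcal T^*$ and $R$ vanishes exactly on $\mathcal L^*$. □

GCQ by itself gives no estimate.

**Example 2.3** In the variables $(y_1,y_2,z)$, take $g_1=-y_2$, $H_1=y_1$, $G_1=y_1^2-zy_2$ and $x^*=0$. The feasible set is a closed cone, so it equals $\mathcal T$, while $\mathcal L=\{y_1,y_2\ge0\}$. Since $\mathcal T$ contains $(0,1,0)$, $(0,0,\pm1)$ and $(1,\varepsilon,1/\varepsilon)$ for all $\varepsilon>0$, its closed convex hull is $\mathcal L$. Thus GCQ holds. However, every point of $\mathcal T$ in the unit ball has $y_1\le\sqrt{y_2}$. For $v=(-1,t,0)$ with $t>0$, we get $R(v)=1$ and $D(v)\le1/(4t)$. Hence $\gamma=\infty$.

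We now state the hypotheses, with parameters $0<\delta\le1$ and $\kappa\ge1$. Following [8], $\beta^H$ is the set of those $i\in I_{00}$ for which $a_i^Td>0$ for some $d\in\mathcal L$.

**(Q1)** MPVC-ACQ holds, and each $b_i$ with $i\in\beta^H$ has distance at least $\delta$ from the span of all other rows of $A$ and $B$.

**(Q2)** Each row of $A$ and of $B$ has distance at least $\delta$ from the span of all other rows of $A$ and $B$.

**(Q3)** $A$ has full row rank and condition number at most $\kappa$, and for each $i\in I_{00}$ there is a unit vector $d^i$ with

$$b_i^Td^i\le-\delta,\qquad a_i^Td^i\ge0,\qquad a_j^Td^i=0\quad(j\in J\setminus\{i\}).$$

The assumptions of [8, Theorem 5.3] hold if and only if (Q1) holds for some $\delta$. Likewise, MPVC-LICQ, the assumption of [8, Theorem 4.3], holds if and only if (Q2) holds for some $\delta$. Condition (Q2) implies (Q3) with the same $\delta$ and some $\kappa$. Unlike (A2), however, (Q3) places no restriction on $b_k^Td^i$ for $k\ne i$.

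**Example 2.4** Let $H_1=y_1$, $H_2=y_2$, $G_1=z+y_1^2$, $G_2=-z$ and $x^*=0$. Then (Q3) holds with $\delta=\kappa=1$. Condition (A2) fails since $b_1=-b_2$. MPVC-ACQ fails as well: we have $(1,1,0)\in\mathcal L_{MPVC}$, but no feasible point has $y_1,y_2>0$.

## 3 Lower Bounds for the Guignard Constant

By a *linear instance* we mean an MPVC whose defining functions are linear forms, considered at $x^*=0$. Its feasible set coincides with both $\mathcal T$ and $\mathcal L_{MPVC}$, so MPVC-ACQ holds. We write $R$ and $D$ for the values at $v=\nabla f(0)$. The largest possible decrease of $f$ in a ball of radius $\Delta$ is then exactly $\Delta D$.

Our main examples belong to the following family, where $M\in\mathbb R^{s\times s}$ is symmetric and $0<\tau\le1$:

$$\min_{y,z\in\mathbb R^s}\ -\mathbf 1^Ty\qquad\text{with}\qquad H_i=y_i,\quad G_i=(My)_i+\tau z_i\quad(i=1,\dots,s). \tag{3}$$

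**Lemma 3.1** *Suppose that the rows of $M$ have norm at most $K$. Then the following statements hold for* (3)*:*

*(a) We have $R=\sqrt s$. For every $\delta\le\tau/\sqrt{1+K^2}$, both (Q2) and (Q3) hold, the latter with $\kappa=1$.*

*(b) If $\theta>0$ and $y^TMy\ge\theta\,\|y\|\,\mathbf 1^Ty$ for all $y\ge0$, then $D\le\tau/\theta$.*

**Proof.** (a) The vectors $a_i=(e_i,0)$ are orthonormal and $\mathcal L=\{y\ge0\}$. This gives $R=\sqrt s$ and $\kappa=1$. The unit vector $(0,e_i)$ has inner product at least $\tau/\sqrt{1+K^2}$ with $b_i$ and is orthogonal to all other rows. The vector $(\tau e_i,-Me_i)$ has norm at most $\sqrt{1+K^2}$, has inner product $\tau$ with $a_i$, and is orthogonal to all other rows. This proves (Q2), and (Q3) holds with $d^i=(0,-e_i)$.

(b) At a feasible point, summing the inequalities $G_iH_i\le0$ gives $y^TMy\le\tau\|y\|\|z\|$. Hence $\mathbf 1^Ty\le(\tau/\theta)\|z\|$. □

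**Theorem 3.2** *For all $s\ge1$ and $0<\delta\le1/4$, there are linear instances with $s$ biactive indices such that, respectively,*

*(a) (Q1) holds and $\gamma\ge s/(4\delta)$;*

*(b) (Q2) holds and $\gamma\ge s^{1/2}/(4\delta)$;*

*(c) (Q2) and (Q3) hold with $\kappa=1$, and $\gamma\ge s^{1/4}/(2\delta)$.*

**Proof.** Put $\tau:=4\delta$.

(a) In the variables $t,w\in\mathbb R$ and $z\in\mathbb R^s$, take

$$f=-t,\qquad h_1=w-\mathbf 1^Tz,\qquad H_i=t,\qquad G_i=t+\tau z_i .$$

The unit vector with $w=z_i=1/\sqrt2$ has inner product at least $\tau/2$ with $b_i$ and is orthogonal to all other rows. So (Q1) holds. Clearly $R=1$. A feasible point with $t>0$ has $z_i\le-t/\tau$ for all $i$, and hence $|w|\ge st/\tau$. Thus $D\le\tau/s$.

(b) In the variables $t\in\mathbb R$ and $y,z\in\mathbb R^s$, take

$$f=-t,\qquad H_i=t+\tau y_i,\qquad G_i=t+\tau z_i .$$

Each constraint function has a variable of its own, so (Q2) holds with margin $\tau/\sqrt2\ge\delta$. Again $R=1$. At a feasible point with $t>0$, each $i$ satisfies $y_i=-t/\tau$ or $z_i\le-t/\tau$. Thus $D\le\tau/\sqrt s$.

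(c) Take (3) with $M=I+s^{-1/2}\mathbf 1\mathbf 1^T$. Lemma 3.1 (a) applies with $K=2$. Moreover,

$$y^TMy=\|y\|^2+s^{-1/2}(\mathbf 1^Ty)^2\ge2s^{-1/4}\|y\|\,\mathbf 1^Ty .$$

Hence $D\le2\delta s^{1/4}$, whereas $R=\sqrt s$. □

These examples concern only the KKT residual. One might hope to estimate $D$ better by solving polynomially many branch problems or a stronger convex relaxation. The next result excludes this.

We say that an algorithm *approximates $D$ within the factor $\rho$* if it returns the rational square of a number $\omega$ with $D\le\omega\le\rho D$. The choice $\omega=R$ achieves the factor $\gamma$.

For a graph with adjacency matrix $W$ and independence number $\alpha$, the Motzkin–Straus theorem [14] gives

$$y^T(I+W)y\ge(\mathbf 1^Ty)^2/\alpha\qquad\forall y\ge0. \tag{4}$$

The matrix $I+W-\frac1k\mathbf 1\mathbf 1^T$ used below comes from the copositive formulation of $\alpha$ in [6]. Besides the NP-completeness of deciding whether $\alpha\ge k$, we need two facts, both valid if P $\ne$ NP.

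- For each $0<\eta<1/2$, no polynomial-time algorithm distinguishes graphs on $s$ vertices with $\alpha\ge s^{1-\eta}$ from those with $\alpha\le s^\eta$ [7, 18].
- There is a constant $\eta_0\in(0,1)$ such that no polynomial-time algorithm, given an integer $k$ and a graph of maximum degree at most three, distinguishes $\alpha\ge k$ from $\alpha\le(1-\eta_0)k$ [4].

**Theorem 3.3** *Assume that P $\ne$ NP, fix $\varepsilon>0$, and put $c_0:=\eta_0/8$. On linear instances with rational coefficients, no polynomial-time algorithm approximates $D$ within the factor*

*(a) $s^{1-\varepsilon}$, even if (Q1) holds with $\delta=1/2$;*

*(b) $s^{1/2-\varepsilon}$, even if (Q2) holds with $\delta=1/2$;*

*(c) $s^{1/4-\varepsilon}$, even if (Q2) and (Q3) hold with $\delta=1/4$ and $\kappa=1$;*

*(d) $c_0/\delta$, for any fixed rational $\delta\in(0,1/7]$, even if (Q2) and (Q3) hold with this $\delta$, with $\kappa=1$, and with $\Lambda\le13$.*

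**Proof.** In each part we construct an instance with $D\ge D_1$ if the graph has a large independent set, and with $D\le D_0$ otherwise. Here $D_1^2$ is an integer and $D_1/D_0$ exceeds the stated factor. The test $\omega^2\ge D_1^2$ would therefore solve the graph problem.

For (a) and (b), take a graph on $r$ vertices and an integer $k$ with $2\le k\le r$. Put

$$M:=I+W-\tfrac1k\mathbf 1\mathbf 1^T,\qquad N:=r^{\lceil6/\varepsilon\rceil},\qquad s:=rN .$$

The rows of $M/r$ have norm at most one, and $s^\varepsilon>r^6$. If $\alpha\ge k$, the indicator vector $\bar y$ of an independent set of size $k$ satisfies $(M\bar y)_i=0$ whenever $\bar y_i>0$. If $\alpha<k$, then (4) gives $y^TMy\ge(\mathbf 1^Ty)^2/r^2$ for $y\ge0$. In that case,

$$\text{every nonzero }y\ge0\text{ has an index }i\text{ with }y_i>0\text{ and }(My)_i\ge\mathbf 1^Ty/r^2. \tag{5}$$

Both instances have the objective $-\mathbf 1^Ty$ with $y\in\mathbb R^r$. Their vanishing constraints are indexed by $(i,\nu)$, where $1\le i\le r$ and $1\le\nu\le N$. If $\alpha\ge k$, then $y=\bar y$, with all other variables zero, is feasible in both. So we may take $D_1=1$.

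(a) With further variables $w,z^1,\dots,z^N\in\mathbb R^r$, let

$$h_i=w_i-\sum_\nu z_i^\nu,\qquad H_{i\nu}=y_i,\qquad G_{i\nu}=(My)_i/r+z_i^\nu .$$

The unit vectors with $w_i=z_i^\nu=1/\sqrt2$ verify (Q1) with $\delta=1/2$. Let $\alpha<k$, and consider a feasible point with $y\ne0$. The index $i$ from (5) satisfies $z_i^\nu\le-\mathbf 1^Ty/r^3$ for all $\nu$, so $|w_i|\ge N\,\mathbf 1^Ty/r^3$. We may take $D_0=r^3/N$, and then $D_1/D_0=s/r^4>s^{1-\varepsilon}$.

(b) With further variables $w^\nu,z^\nu\in\mathbb R^r$, let

$$H_{i\nu}=y_i+w_i^\nu,\qquad G_{i\nu}=(My)_i/r+z_i^\nu .$$

Each function has a variable of its own, with coefficient one, and a gradient of norm at most $\sqrt2$. Hence (Q2) holds with $\delta=1/2$. Let $\alpha<k$, and consider a feasible point in the unit ball. Some $\nu$ satisfies $\|w^\nu\|^2+\|z^\nu\|^2\le1/N$. Put $\hat y:=y+w^\nu\ge0$. If $\hat y\ne0$, the index given by (5) for $\hat y$ has $G_{i\nu}\le0$, and so

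$$\mathbf 1^T\hat y/r^3\le(M\hat y)_i/r\le|z_i^\nu|+\|w^\nu\|\le2/\sqrt N .$$

Whether or not $\hat y=0$, it follows that $\mathbf 1^Ty\le\mathbf 1^T\hat y+\sqrt{r/N}\le3r^3/\sqrt N=:D_0$. Thus $D_1/D_0\ge\sqrt s/r^6>s^{1/2-\varepsilon}$.

(c) Fix a rational $\eta$ with $0<\eta<\min\{\varepsilon,1/4\}$. For a graph on $s$ vertices, put

$$r:=\lceil\sqrt s\,\rceil,\qquad k:=\lceil s^{1-\eta}\rceil,\qquad M:=I+\tfrac1rW-\tfrac1k\mathbf 1\mathbf 1^T .$$

We may assume that $s$ is so large that $r\ge2$, $2rs^\eta\le k$ and $s^{\varepsilon-\eta}>\sqrt2$. Consider (3) with $\tau=1$. Lemma 3.1 (a) applies with $K=3$ and $\delta=1/4$.

If $\alpha\ge s^{1-\eta}$, the indicator vector of an independent set of size $k$ is feasible with $z=0$. Hence $D\ge\sqrt k=:D_1$. If $\alpha\le s^\eta$, then (4) gives, for $y\ge0$,

$$\begin{aligned}y^TMy&=\Big(1-\frac1r\Big)\|y\|^2+\frac1r\,y^T(I+W)y-\frac{(\mathbf 1^Ty)^2}{k}\\&\ge\frac{\|y\|^2}2+\frac{(\mathbf 1^Ty)^2}{2rs^\eta}\ \ge\ \frac{\|y\|\,\mathbf 1^Ty}{\sqrt{rs^\eta}} .\end{aligned}$$

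By Lemma 3.1 (b), $D\le\sqrt{rs^\eta}=:D_0$. Since $r\le2\sqrt s$, we obtain $D_1/D_0\ge s^{1/4-\eta}/\sqrt2>s^{1/4-\varepsilon}$.

(d) Take a graph on $s$ vertices with maximum degree at most three. Since $\alpha\ge\max\{1,s/4\}$, we may assume that $k\ge\max\{2,s/4\}$. Consider (3) with $M=I+W-\frac1k\mathbf 1\mathbf 1^T$ and $\tau=7\delta$. The spectra of $I+W$ and $\frac1k\mathbf 1\mathbf 1^T$ lie in $[-2,4]$ and $[0,4]$, respectively. Thus $\|M\|\le6$, and Lemma 3.1 (a) applies with $K=6$. Since $\|\nabla G_i\|\ge M_{ii}\ge1/2$, we also have $\Lambda\le2\sqrt{37}<13$.

If $\alpha\ge k$, then $D\ge\sqrt k=:D_1$ as in (c). Let $\alpha\le(1-\eta_0)k$ and $y\ge0$. By (4),

$$y^TMy\ge\eta_0\,y^T(I+W)y\ge\eta_0\max\{\|y\|^2,(\mathbf 1^Ty)^2/k\}\ge\eta_0\|y\|\,\mathbf 1^Ty/\sqrt k .$$

Hence $D\le7\delta\sqrt k/\eta_0=:D_0$, and $D_1/D_0>c_0/\delta$. □

The same gaps exclude the computation, in polynomial time, of a tangent direction whose descent rate is within the stated factors of the best one.

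## 4 Upper Bounds for the Guignard Constant

Under the hypotheses of [8], the value $b_i^Td$ can be changed without affecting any other linearized constraint. Indeed, if a vector $b$ has distance at least $\delta$ from a subspace $V$, then there is a vector $w\perp V$ with $b^Tw=1$ and $\|w\|\le1/\delta$. When $b$ is a row of $A$ or $B$ and $V$ is the span of all other rows, we call $w$ a *dual vector* of $b$.

**Theorem 4.1** *(a) If (Q1) holds, then $\gamma\le1+2s/\delta$.*

*(b) If (Q2) holds, then $\gamma\le\sqrt{1+4s/\delta^2}$.*

**Proof.** Let $v\in\mathbb R^n$, and let $d\in\mathcal L$ with $\|d\|\le1$.

(a) Choose dual vectors $w_i$ of $b_i$ for $i\in\beta^H$, and put $w:=\sum_{i\in\beta^H}(b_i^Td)w_i$. Then $Aw=0$ and $\|w\|\le s/\delta$. We have $b_i^T(d-w)=0$ for $i\in\beta^H$, and $a_i^T(d-w)=0$ for $i\in I_{00}\setminus\beta^H$. Therefore both $w$ and $d-w$ belong to $\mathcal L_{MPVC}=\mathcal T$. By (2),

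$$-v^Td\le D(v)\big(\|d-w\|+\|w\|\big)\le(1+2s/\delta)D(v).$$

(b) MPVC-LICQ implies MPVC-ACQ [8, Section 5]. For $i\in I_{00}$, choose dual vectors $u_i$ of $a_i$ and $w_i$ of $b_i$. Put

$$z_i:=(a_i^Td)u_i-(b_i^Td)w_i,\qquad \tilde d:=d+\sum_{i\in I_{00}}\epsilon_iz_i,$$

where the $\epsilon_i$ are independent uniform signs. For $i\in I_{00}$, we have $a_i^T\tilde d=(1+\epsilon_i)a_i^Td$ and $b_i^T\tilde d=(1-\epsilon_i)b_i^Td$. The other linearized constraints keep their values. Hence $\tilde d\in\mathcal L_{MPVC}=\mathcal T$ for every outcome. Moreover,

$$\mathbb E\,\tilde d=d,\qquad \mathbb E\|\tilde d\|^2=\|d\|^2+\sum_i\|z_i\|^2\le1+4s/\delta^2 .$$

Taking expectations in (2) proves the claim. □

By Theorem 3.2, both bounds are optimal up to an absolute constant for all $s\ge1$ and $\delta\le1/4$.

## 5 Improved Upper Bounds for the Guignard Constant

Under (Q3), dual vectors need not exist, and repairing one vanishing constraint may violate others. It is elementary to obtain some descent by letting a single $H_i$ become positive, but this can lose a factor $\sqrt s$. A better estimate requires many $H_i$ to become positive together. The main result of this section shows that this is possible.

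**Theorem 5.1** *If (Q3) holds, then*

$$\gamma\le7000\,\kappa^2\,\frac{\min\{\Lambda,\ s^{1/4}\}}{\delta}.$$

We prepare the proof with several auxiliary results. The first one takes the place of MPVC-ACQ.

**Lemma 5.2** *Let $A$ have full row rank. Let $d\in\mathcal L$ be such that, for each $i\in I_{00}$, either $a_i^Td=0$ or $b_i^Td<0$. Then $d\in\mathcal T$.*

**Proof.** Collect the signed and scaled constraint functions belonging to $J$ in a map $F$, so that $F(x^*)=0$ and $F'(x^*)=A$. The implicit function theorem provides a curve $x(t)=x^*+td+o(t)$ with $F(x(t))=tAd$. For small $t>0$, this identity and continuity give all constraints of (1), except possibly $G_iH_i\le0$ for $i\in I_{00}$. For such an index, the assumption gives $H_i(x(t))=0$ or $G_i(x(t))<0$. □

The next lemma is a standard contraction argument for linear complementarity problems; see [5]. We use it to choose a direction and its support at the same time.

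**Lemma 5.3** *Let $Q$ be a square matrix with $\|Q\|\le1/2$, and let $c$ have positive entries. Then there is $y\ge0$ with*

$$y_i+(Qy)_i=c_i\ \text{ whenever }y_i>0,\qquad \|y\|\ge\tfrac23\|c\|,\qquad c^Ty\ge\tfrac13\|c\|\|y\| .$$

**Proof.** Let $y$ be the fixed point of the contraction $y\mapsto\max\{c-Qy,0\}$. It has the first property. It also satisfies $y+Qy\ge c\ge0$, which gives the second. Finally, $c^Ty=y^T(y+Qy)\ge\frac12\|y\|^2\ge\frac13\|c\|\|y\|$. □

We also use the paving theorem of Marcus, Spielman and Srivastava [12], in the following form due to Ravichandran and Srivastava.

**Theorem 5.4** ([16, Theorem 1]) *Let $N_1,\dots,N_k$ be Hermitian matrices of the same size, with zero diagonal and norm at most one, and let $0<\varepsilon\le1$. Then the indices can be partitioned into at most $18k/\varepsilon^2$ sets $S$ such that $\lambda_{\max}((N_j)_{SS})<\varepsilon$ for all $S$ and $j$.*

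The next result is the central step. Its constant does not depend on the dimension, and the vectors $u_i$ may be arbitrarily dependent.

**Proposition 5.5** *Let $M\in\mathbb R^{q\times q}$ with $\|M\|\le\lambda$, let $u_1,\dots,u_q$ belong to a Euclidean space $U$, and let $0<\theta\le\lambda$. Suppose that, for each $i$,*

$$\|u_i\|\ge\theta\qquad\text{or}\qquad M_{ii}\le-\theta. \tag{6}$$

*Then, for every $c\in\mathbb R^q$ with positive entries, there are a nonzero $y\ge0$ and a vector $z\in U$ such that*

$$(My)_i+u_i^Tz<0\quad\text{whenever }y_i>0 \tag{7}$$

*and*

$$c^Ty\ge\frac{\theta}{288\lambda}\,\|c\|\,\big(\|y\|+\|z\|\big). \tag{8}$$

**Proof.** Let $I_1:=\{i\mid\|u_i\|\ge\theta\}$, and let $I_2$ be its complement. One of the following two cases occurs.

*Case 1: $\|c_{I_1}\|^2\ge\|c\|^2/2$.* Put $\hat u_i:=u_i/\|u_i\|$. We use a random version of the signed sums from Bang's solution of the plank problem [2]. With independent uniform signs $\epsilon_i$, let

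$$\xi:=\sum_{i\in I_1}\epsilon_ic_i\hat u_i,\qquad S:=\{i\in I_1\mid\hat u_i^T\xi\le-c_i\}.$$

We can write $\hat u_i^T\xi=\epsilon_ic_i+X_i$, where $X_i$ is symmetrically distributed and independent of $\epsilon_i$. The event $\{\epsilon_i=-1,\ X_i\le0\}$ has probability at least $1/4$ and implies $i\in S$. Since $\mathbb E\|\xi\|^2=\|c_{I_1}\|^2$, it follows that

$$\mathbb E\big(8\|c_S\|^2-\|\xi\|^2\big)\ge\|c_{I_1}\|^2 .$$

Fix an outcome with $8\|c_S\|^2\ge\|c_{I_1}\|^2+\|\xi\|^2$. Then

$$\|c_S\|\ge\|c\|/4,\qquad\|\xi\|\le3\|c_S\| .$$

Apply Lemma 5.3 to $Q=M_{SS}/(2\lambda)$ and $c_S$, extend the resulting $y$ by zeros, and put $z:=(2\lambda/\theta)\xi$. If $y_i>0$, then

$$(My)_i=2\lambda(c_i-y_i)<2\lambda c_i\le-u_i^Tz,$$

which is (7). Furthermore, $\|z\|\le(6\lambda/\theta)\|c_S\|\le(9\lambda/\theta)\|y\|$, so that $\|y\|+\|z\|\le(10\lambda/\theta)\|y\|$. Together with $c^Ty\ge\|c\|\|y\|/12$, this proves (8).

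*Case 2: $\|c_{I_2}\|^2\ge\|c\|^2/2$.* Let $N$ be the off-diagonal part of $M_{I_2I_2}$. Then $\|N\|\le2\lambda$. Apply Theorem 5.4 with $\varepsilon=\theta/(8\lambda)$ to the four Hermitian matrices

$$\pm\frac{N+N^T}{4\lambda},\qquad\pm\frac{N-N^T}{4\lambda\sqrt{-1}} .$$

This partitions $I_2$ into at most $4608\lambda^2/\theta^2$ sets $S$, each with $\|N_{SS}\|\le4\lambda\varepsilon=\theta/2$. One of them satisfies $\|c_S\|\ge\theta\|c\|/(96\lambda)$.

For this set, put $Q_{ij}:=N_{ij}/M_{ii}$ $(i,j\in S)$. Since $M_{ii}\le-\theta$ on $S$, we have $\|Q\|\le1/2$. Apply Lemma 5.3 to $Q$ and $c_S$, extend $y$ by zeros, and put $z:=0$. If $y_i>0$, then

$$(My)_i=M_{ii}\big(y_i+(Qy_S)_i\big)=M_{ii}c_i<0 .$$

This is (7), and (8) follows from $c^Ty\ge\|c_S\|\|y\|/3$. □

To obtain the exponent $1/4$, we apply Proposition 5.5 to a submatrix of bounded norm.

**Lemma 5.6** *Let the rows of $M\in\mathbb R^{q\times q}$ have norm at most one. Then the indices can be partitioned into at most $4\sqrt q$ sets $S$ with $\|M_{SS}\|\le3$.*

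**Proof.** Put $w_{ij}:=M_{ij}^2+M_{ji}^2$ for $i\ne j$, and $w_{ii}:=0$. Every nonempty index set $Z$ satisfies $\sum_{i,j\in Z}w_{ij}\le2|Z|$, and therefore contains an index $i$ with $\sum_{j\in Z}w_{ij}\le2$. By repeatedly placing such an index last, we order the indices so that $\sum_{j<i}w_{ij}\le2$ for all $i$.

Let $k:=\lceil\sqrt q\,\rceil$. We insert the indices, in this order, into $2k$ boxes of capacity $k$. When index $i$ is to be inserted, fewer than $k$ boxes are full. Among the other boxes, there is one whose current content $S$ satisfies $\sum_{j\in S}w_{ij}\le2/k$. Put $i$ into this box.

At the end, the off-diagonal part of each $M_{SS}$ has squared Frobenius norm at most $k\cdot2/k=2$. Hence $\|M_{SS}\|\le1+\sqrt2$. The number of boxes is $2k\le4\sqrt q$. □

**Proof of Theorem 5.1.** Let $\sigma$ be the smallest singular value of $A$, and put

$$E:=\sigma A^T(AA^T)^{-1},\qquad U:=\ker A,\qquad\mu:=\min\{\Lambda,s^{1/4}\}.$$

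Then $AE=\sigma I$ and $\|E\|=1$. The $b_i$ are unit vectors by (Q3), so $\mu\ge1$. Every $d\in\mathbb R^n$ has a decomposition

$$d=E\eta+z,\qquad\eta=Ad/\sigma,\qquad z\in U,\qquad\|\eta\|\le\kappa\|d\|,\qquad\|z\|\le\|d\|. \tag{9}$$

For $i,j\in I_{00}$, let $M_{ij}:=b_i^TEe_j$, and let $u_i$ be the orthogonal projection of $b_i$ onto $U$. The rows of $M$ have norm at most one, and $\|M\|\le\Lambda$. For the vector $d^i$ from (Q3), the decomposition (9) has $\eta=te_i$ with $0\le t\le\kappa$. Hence

$$-\delta\ge b_i^Td^i\ge tM_{ii}-\|u_i\| .$$

It follows that (6) holds with $\theta:=\delta/(2\kappa)$.

Now fix $v\in\mathbb R^n$. Put $c_i:=-v^TEe_i$ for $i\in I_{00}$, and let $Z:=\{i\in I_{00}\mid c_i>0\}$. We claim that

$$\|c_Z\|\le\frac{6912\,\kappa\mu}{\delta}\,D(v). \tag{10}$$

We may assume that $Z\ne\emptyset$. If $\mu=\Lambda$, apply Proposition 5.5 to $M_{ZZ}$ and $c_Z$ with $\lambda=\Lambda$. Otherwise, Lemma 5.6 yields a set $S\subseteq Z$ with $\|M_{SS}\|\le3$ and $\|c_S\|\ge\|c_Z\|/(2s^{1/4})$, and we apply Proposition 5.5 to $M_{SS}$ and $c_S$ with $\lambda=3$. In both cases, we obtain a nonzero $y\ge0$ supported in $Z$ and a vector $z\in U$ which satisfy (7) and

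$$c^Ty\ge\frac{\theta}{1728\,\mu}\,\|c_Z\|\,\big(\|y\|+\|z\|\big). \tag{11}$$

Extend $y$ by zeros to $J$. By (7) and Lemma 5.2, $Ey+z\in\mathcal T$. The same lemma gives $-z\in\mathcal T$. Hence (2) implies

$$c^Ty=-v^T(Ey+z)-v^T(-z)\le2D(v)\big(\|y\|+\|z\|\big).$$

Comparison with (11) proves (10).

Finally, let $d\in\mathcal L$ with $\|d\|\le1$, and take $\eta$ from (9). Put

$$d'':=\sum_{i\in I_{00}}\eta_iEe_i,\qquad d':=d-d''.$$

Then $d'\in\mathcal L$ and $a_i^Td'=0$ for all $i\in I_{00}$, so $d'\in\mathcal T$ by Lemma 5.2. Moreover, $\|d'\|\le1+\kappa$. Since $\eta_i\ge0$ for $i\in I_{00}$, we have $-v^Td''=\sum_{i\in I_{00}}c_i\eta_i\le\kappa\|c_Z\|$. Using (2) and (10), we conclude that

$$-v^Td\le(1+\kappa)D(v)+\frac{6912\,\kappa^2\mu}{\delta}D(v)\le\frac{7000\,\kappa^2\mu}{\delta}D(v).$$

Maximizing over $d$ completes the proof. □

The upper and lower bounds now combine as follows.

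**Corollary 5.7** *Let $s\ge1$, $0<\delta\le1/4$ and $\kappa\ge1$. The supremum of $\gamma$ over all MPVCs and all feasible points with $s$ biactive indices that satisfy (Q3) lies between*

$$\frac{s^{1/4}}{2\delta}\qquad\text{and}\qquad7000\,\kappa^2\,\frac{s^{1/4}}{\delta}.$$

*The same is true for the supremum over those linear instances that also satisfy (Q2).*

**Proof.** Combine Theorems 3.2 (c) and 5.1. □

For bounded $\kappa$, the joint independence required by MPVC-LICQ therefore gives no better worst-case order than the separate conditions in (Q3). The dimension-free bound is also optimal as a function of the ratio $\Lambda/\delta$, since the instance of Theorem 3.2 (c) with $s=1$ has $\Lambda=1$.

## 6 Final Remarks

Both sufficient conditions of [8] for GCQ can be strengthened to estimates of the steepest descent rate by the KKT residual. A loss that grows with the number of biactive constraints is unavoidable, even for linear data with MPVC-LICQ and orthonormal gradients in the KKT system. Unless P = NP, no other polynomial-time estimate has a smaller exponent. Under (Q3) with bounded $\kappa$, the dependence on $s$ disappears when $\Lambda$ is bounded as well.

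Our results concern the Euclidean norm and a single feasible point. We do not claim that the numerical constant in Theorem 5.1, its dependence on $\kappa$, or its dependence on $\Lambda$ for fixed $\delta$ is optimal. In addition, the paving theorem is used only as an existence statement. The estimate $R$ is computable in polynomial time, but we have not given a polynomial-time construction of a tangent direction that attains the bound of Theorem 5.1.
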